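# Learning Petri Nets from Overlapping Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Leucker and Schlund showed that sound workflow nets can be learned from exponentially many membership queries, and suggested letting the Teacher also criticize proposed nets. We prove that this does not suffice. Even for sound ordinary workflow nets with $n$ transitions, a deterministic Learner whose hypotheses are nets with polynomially many places needs $2^{\Omega(n)}$ membership and equivalence queries. We then show that the obstacle disappears if membership queries may describe several cases running through the net at once. In this setting every ordinary net and every pure net, bounded or not, can be learned in time polynomial in its unary size and the length of the counterexamples. This follows from a theorem in Angluin's standard model: initially empty nets whose self-loops have weight at most one are learnable in polynomial time. With one initial token, or with self-loops of weight two, the lower bound applies again. Finally, polynomially many membership queries about overlapping cases suffice on their own for pure nets without dead transitions in which $c$ cases never put more than $c$ tokens on a place. All nets, including hypotheses, are unlabelled.

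## 1. Introduction

An event log rarely shows everything that a process can do. Esparza, Leucker and Schlund [8] therefore proposed to complete logs by active learning: a Learner asks a Teacher whether a sequence of tasks can begin a use case, and builds a Petri net from the answers. Their algorithm reconstructs the reachability graph and passes it to a synthesis procedure [6]. It needs exponentially many queries, and they show that this is unavoidable with membership queries alone. As further goals they name the use of equivalence queries, the learning of more general classes of nets, and tolerance to false answers.

Behind these goals lies the question of whether a net can be learned at a cost polynomial in the size of the *net*, rather than that of its state space. The lower bound of [8] does not settle this, because a single counterexample identifies each of its hard instances. Polynomial algorithms have since been found for sound deterministic negotiations [17], which are close to free-choice nets, and for deterministic one-counter automata with shortest counterexamples [16]. The first model restricts synchronization and the second has a single counter, although both allow repeated action labels, which we do not. For broadcast protocols, in which the number of processes is arbitrary, several learning problems are hard [9].

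In this paper we answer the question for nets of arbitrary structure. The answer depends on how many cases a membership query may involve.

- **One case.** Sound ordinary workflow nets cannot be learned with polynomially many membership and equivalence queries if hypotheses are nets with polynomially many places (Theorem 5.1). The bound needs no complexity assumption, and holds even with short counterexamples.
- **Overlapping cases.** If membership queries may start several cases, then all ordinary nets and all pure nets can be learned from membership and equivalence queries in polynomial time, with weights counted in unary (Theorem 3.1 and Corollary 3.1). Neither boundedness nor soundness is required.
- **Membership queries alone.** For pure nets without dead transitions in which $c$ cases never put more than $c$ tokens on a place, polynomially many queries about overlapping cases suffice (Theorem 4.1). They can be computed in polynomial time in compressed form, and random persistent errors of the Teacher can be tolerated. The class contains the pure sound free-choice workflow nets and the hard instances of [8].

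Those instances show why overlapping cases help. In them, $n$ concurrent tasks each move a token from a place $p_j$ to a place $q_j$, and a further transition needs a secret choice of $p_j$ or $q_j$ for every $j$. With one case the Learner must guess all choices at once. With two cases it can mark both places of every pair but one, and so read off the secret with $n$ queries.

One may object that this Teacher is stronger than the one of [8]. It is, and our lower bound shows that some change of the setting is necessary. The assumption is that tokens of different cases are interchangeable, as in generalised soundness [12]. It fits a production line fed with several orders, a simulator started with several instances, or a reaction mixture prepared in a larger quantity. It does not fit a Teacher who only has records of isolated cases.

Technically, the learning algorithm has to overcome three difficulties:

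(a) Places are linear constraints on Parikh vectors, but only vectors of firing sequences can be examined.

(b) The Teacher does not say which place disables a transition, and a query that distinguishes places with exponential precision is exponentially long.

(c) A place with a self-loop can be essential even though its linear constraint is redundant.

We solve (a) by first filling all places with tokens, an idea familiar from continuous Petri nets [10]. This yields a membership test for a polyhedral cone. For (b) we extract a constraint of this cone. Learning the facets of a polytope from membership queries goes back at least to Kwek and Pitt [15] and Goldberg and Kwek [11]. We need points with polynomially bounded coordinates, and obtain them with an isolation device of Klivans and Spielman [14]. For (c) we learn the faces of the cone on which a transition is disabled, merging counterexamples in the manner of the Horn learner of Angluin, Frazier and Pitt [4].

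The lower bound follows the method of approximate fingerprints and certificates [3, 13]. Its new ingredient is a workflow whose cycles prevent any net from making use of the history of a case.

**Outline.** Section 2 introduces nets and queries. Section 3 develops the learning algorithm, and Section 4 removes the equivalence queries. Section 5 contains the lower bound, and Section 6 concludes.

## 2. Preliminaries

We write $|y|$ for the 1-norm of a vector $y$ and $e_t$ for the unit vector of $t$. The Parikh vector $\vec w$ of a word $w$ counts the occurrences of each letter.

### 2.1. Petri Nets

A *net* is a tuple $N=(P,T,W,M_0)$ of places, transitions, arc weights $W:(P\times T)\cup(T\times P)\to\mathbb N$, and an initial marking $M_0\in\mathbb N^P$. We put $m=|P|$ and $n=|T|$. The *row* of a place $p$ is the vector $C_p\in\mathbb Z^T$ given by $C_p(t)=W(t,p)-W(p,t)$.

A marking $M$ enables $t$ if $M(p)\ge W(p,t)$ for all $p$, and firing $t$ adds $C_p(t)$ tokens to each $p$. The language $\mathcal L(N)\subseteq T^*$ is the set of firing sequences from $M_0$. A transition is *dead* if it occurs in none of them. Places without arcs do not affect the language, and we discard them.

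The *loop weight* of $p$ and $t$ is
$$\lambda(p,t)=\min\{W(p,t),W(t,p)\}.$$
The arcs of a place are determined by its row and its loop weights. A net is *pure* if all loop weights are $0$, and *ordinary* if all arc weights are at most $1$. It is *safe* if no reachable marking puts two tokens on a place.

We call a net *conic* if $M_0=0$ and all loop weights are at most $1$. For instance, a vector addition system started at the origin is a conic net.

### 2.2. Workflow Nets and Overlapping Cases

A *workflow net* [1] has a source place $i$ and a sink place $o$, every node lies on a path from $i$ to $o$, and $M_0$ consists of one token on $i$. The *final marking* consists of one token on $o$, and a firing sequence leading to it is a *run*. The net is *sound* if every firing sequence extends to a run, no other reachable marking marks $o$, and no transition is dead.

For any net $N$, let $N^+$ be obtained by emptying the initial marking and adding a transition $\mathbf s$ that has no input places and produces $M_0$. Each occurrence of $\mathbf s$ starts a case. For $w\in T^*$ we have $\mathbf s^cw\in\mathcal L(N^+)$ iff $w$ can be fired in $N$ from $c\cdot M_0$. If $N$ is ordinary or pure, then $N^+$ is conic.

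### 2.3. Queries

We use Angluin's model [2], with deterministic Learners. The Learner knows $T$ and a bound $B\ge1$ on the arc weights and the initial marking.

- A *membership query* asks whether $w\in\mathcal L(N)$. In a *workflow membership query* [8], a positive answer comes with a run extending $w$.
- An *equivalence query* submits a net $H$ with transitions $T$. The Teacher confirms that $\mathcal L(H)=\mathcal L(N)$ or returns an arbitrary word of the symmetric difference.
- A *multi-case query* for $N$ is a membership query for $N^+$.

Unless stated otherwise, running times include writing out each query letter by letter.

### 2.4. Barycentric Spanners

We use the following result of Awerbuch and Kleinberg [5]. It is their algorithm for 2-approximate barycentric spanners, applied in the linear span of $Q$ with linear programming as the optimization oracle.

**Lemma 2.1.** Given a nonempty polytope $Q\subseteq\mathbb R^\nu$ by rational inequalities, one can compute in polynomial time at most $\nu$ points of $Q$ such that every point of $Q$ is a linear combination of them with coefficients in $[-2,2]$.

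## 3. A Learning Algorithm for Conic Nets

Throughout this section $N$ is conic and $L=\mathcal L(N)$. After $w\in L$, the place $p$ holds $C_p\vec w$ tokens. Since additional tokens never disable a transition, $L$ is closed under concatenation.

### 3.1. The Cone of a Net

Define
$$K=\{y\in\mathbb R_{\ge0}^T : C_py\ge0\text{ for all }p\in P\}.$$
Firing sequences are walks in $K$. The first lemma says which steps are allowed.

**Lemma 3.1.** Let $w\in L$, $t\in T$ and $j\ge1$. Then $wt^j\in L$ iff every place $p$ satisfies $C_p\vec w\ge\lambda(p,t)$ and $C_p(\vec w+je_t)\ge\lambda(p,t)$.

**Proof:** For $j=1$ the claim follows from the identity
$$\min\{C_p\vec w,\;C_p(\vec w+e_t)\}-\lambda(p,t)=C_p\vec w-W(p,t),$$
which is checked by distinguishing the two signs of $C_p(t)$. For larger $j$, note that the intermediate values of $C_p$ lie between its values at the two ends. □

A *primer* is a nonempty word $\sigma\in L$ after which every place is marked. If $z\in L$ contains every transition, then the concatenation of all prefixes of $z$ is a primer of length at most $|z|^2$. Indeed, each place is marked immediately before or after an occurrence of an adjacent transition, and markings add up under concatenation.

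Until Section 3.5 we assume that the Learner has a primer $\sigma$. We put $a=\vec\sigma$ and $A=B|\sigma|$, so that
$$1\le C_pa\le A\qquad\text{for all }p\in P.$$
For $y\in\mathbb N^T$, let $[y]$ be the word $t_1^{y(t_1)}\cdots t_n^{y(t_n)}$. One membership query now decides whether $y\in K$, even if $y$ is not the Parikh vector of a firing sequence.

**Lemma 3.2.** Let $y\in\mathbb N^T$ and $j=B|y|$. If $y\in K$, then $\sigma^j[y]^k\in L$ for all $k$. If $y\notin K$, then $\sigma^j[y]^{jA+1}\notin L$.

**Proof:** After $\sigma^j$ every place holds between $j$ and $jA$ tokens. The word $[y]$ can be fired from any marking with at least $j$ tokens on every place. If $y\in K$, it decreases no place and can be repeated. Otherwise some place loses at least one token per repetition, so $jA+1$ repetitions are impossible. □

### 3.2. Extracting a Place

A *normalized row* is a row $C_p$ divided by the greatest common divisor of its entries.

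**Proposition 3.1.** There is a procedure Separate that, given $y\in\mathbb N^T\setminus K$, returns a normalized row $r$ of $N$ with $ry<0$. Its queries have length polynomial in $n,m,A,|y|$. Their number, and the running time apart from writing them out, are polynomial in $n,m,\log A,\log|y|$.

**Proof:** Put $g_p=C_p/(C_pa)$ and $f(x)=\min_p g_px$. The entries of $g_p$ have absolute value at most $B$. For integral $x$, each $g_px$ is a fraction with denominator at most $A$. Two distinct such fractions differ by at least $1/A^2$.

*Evaluating $f$.* Let $x\in\mathbb N^T$ with $f(x)<0$. Since $g_pa=1$ for all $p$, an integer $u\ge0$ satisfies
$$2A^2x+ua\in K\iff u\ge-2A^2f(x).$$
The least such $u$ is at most $2A^2B|x|$, and binary search with Lemma 3.2 finds it. This confines $f(x)$ to an interval of length $1/(2A^2)$. The interval contains only one fraction with denominator at most $A$, which is recovered by continued fractions.

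*Trial points.* For a prime $q$ and $1\le j<q$, let
$$h=(j\bmod q,\ j^2\bmod q,\ \dots,\ j^n\bmod q),\qquad\beta=nBq,$$
$$y'=2A\beta\,y+h,\qquad x=2A^2B\,y'.$$
We have $|g_ph|<\beta$ and $f(y)\le-1/A$, and so $f(y')<-\beta$. On the other hand, $C_py\ge0$ implies $g_py'>-\beta$. Hence every place attaining the minimum at $x$ satisfies $C_py<0$.

The points $x\pm e_t$ lie in $\mathbb N^T$, and $f$ is negative there because $f(x)<-2B$. So the Learner can check whether
$$f(x+e_t)+f(x-e_t)=2f(x)\qquad\text{for all }t\in T.\tag{1}$$
Suppose that (1) holds, and let $p$ attain the minimum at $x$. We have $g_p(x\pm e_t)\ge f(x\pm e_t)$. By (1) the sum of these two inequalities is an equality, so both are equalities. Therefore $g_p(t)=f(x+e_t)-f(x)$ for every $t$. This determines the normalized row of $p$, which is returned.

*Termination.* Separate tries the primes in increasing order, and all $j$ for each prime, until (1) holds. Suppose that distinct vectors $g_p$ take distinct values at $y'$. Then their values at $x$ differ by at least $2B$. A minimizer at $x$ is thus also a minimizer at every $x\pm e_t$, and (1) holds.

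It remains to bound the ties. If $g_p\ne g_{p'}$, then
$$v=(C_{p'}a)\,C_p-(C_pa)\,C_{p'}$$
is a nonzero integer vector with entries of absolute value at most $2AB$, and a tie means $vy'=0$. At most $\log_2(2AB)$ primes divide all entries of $v$. Modulo any other prime, $vy'$ is a nonzero polynomial in $j$ of degree at most $n$, and has at most $n$ roots.

So, apart from at most $m^2\log_2(2AB)$ exceptions, every prime $q>nm^2+1$ admits a $j$ without ties. As $B\le A$, the search ends with $q$ polynomial in $n,m,\log A$. The stated bounds follow. □

### 3.3. Self-Loops

For a pure net the cone determines the language. In general, a transition is also disabled on certain faces of the cone. For $y\in K$ let
$$Z(t,y)=\{p\in P:\lambda(p,t)=1\text{ and }C_py=0\}.$$
Since rows are nonnegative on $K$,
$$Z(t,y+y')=Z(t,y)\cap Z(t,y')\qquad\text{for }y,y'\in K.\tag{2}$$

A *refusal* is a pair $(w,t)$ with $w\in L$, $wt\notin L$ and $\vec w+e_t\in K$. By Lemma 3.1, at least one of $Z(t,\vec w)$ and $Z(t,\vec w+e_t)$ is nonempty. If the first is, we say that the refusal has *side* $0$ and *point* $\vec w$. Otherwise it has side $1$ and point $\vec w+e_t$.

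The Learner cannot see the places responsible for a refusal, but it can test whether several refusals have one in common.

**Lemma 3.3.** Let $(w_1,t),\dots,(w_k,t)$ be refusals, not necessarily distinct, with $k\ge2$. Let $x=\sum_j\vec w_j$.

1. $w_1\cdots w_kt\notin L$ iff $Z(t,x)\neq\emptyset$.
2. If all the refusals have side $1$, then $w_1\cdots w_kt^k\notin L$ iff $Z(t,x+ke_t)\ne\emptyset$.

**Proof:** Both $x+e_t$ and $x+ke_t$ lie in $K$, being sums of vectors $\vec w_j$ and $\vec w_j+e_t$.

By Lemma 3.1, the word in the first claim is rejected iff $Z(t,x)\cup Z(t,x+e_t)\ne\emptyset$. For every $j$ we can attach $e_t$ to a summand other than $\vec w_j$, and (2) gives $Z(t,x+e_t)\subseteq Z(t,\vec w_j)$. Hence $Z(t,x+e_t)\subseteq Z(t,x)$.

The word in the second claim is rejected iff $Z(t,x)\cup Z(t,x+ke_t)\ne\emptyset$. Here $Z(t,x)$ is empty by (2). □

A *group* $G$ is a nonempty list of refusals with the same transition $t_G$ and the same side, such that the sum $y_G$ of their points satisfies $Z(t_G,y_G)\ne\emptyset$. By Lemma 3.3, the query $wwt$ determines the side of a refusal $(w,t)$. One more query determines whether it can be added to a given group.

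### 3.4. The Algorithm

The Learner maintains a list of groups and a set $R$ that consists of the unit vectors and some normalized rows of $N$. Every $r\in R$ is nonnegative on $K$. For a group $G$ let
$$r_G=\sum\{r\in R: r\,y_G=0\}.$$
The hypothesis $H$ is the conic net with the following places:

- for each $r\in R$, a place with row $r$ and no self-loops;
- for each group $G$, a place with row $r_G$, whose loop weight is $1$ for $t_G$ and $0$ for the other transitions.

Geometrically, the place of $G$ disables $t_G$ on the smallest face of the conjectured cone that contains $y_G$. This face can be too large. In that case a positive counterexample will reveal a missing row.

**Algorithm 1: Learning a conic net, given a primer**

Start with $R=\{e_t:t\in T\}$ and no groups. Repeat the following steps.

1. Construct $H$ and submit it. If the Teacher accepts, return $H$.
2. Using membership queries, find the shortest prefix $wt$ of the counterexample on which $L$ and $\mathcal L(H)$ differ.
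3. If $wt\in L$, choose a group $G$ with $t_G=t$ and a point $y\in\{\vec w,\vec w+e_t\}$ with $r_Gy=0$. Add Separate$(B|y|\,y_G-y)$ to $R$.
4. If $wt\notin L$ and $\vec w+e_t\notin K$, add Separate$(\vec w+e_t)$ to $R$.
5. In the remaining case $(w,t)$ is a refusal. Add it to one existing group if the result is again a group. If there is no such group, open a new one.

**Lemma 3.4.** Steps 3 and 4 are well defined, and each execution adds a new normalized row to $R$.

**Proof:** It suffices to show that the argument $v$ of Separate lies outside $K$ and satisfies $rv\ge0$ for all $r\in R$. Then $v\in\mathbb N^T$, because $R$ contains the unit vectors, and the returned row is not yet in $R$. In step 4 this is immediate, since $wt\in\mathcal L(H)$.

In step 3 we have $w\in\mathcal L(H)$ and $wt\notin\mathcal L(H)$. Both $\vec w$ and $\vec w+e_t$ lie in $K$, where all rows of $H$ are nonnegative. Lemma 3.1, applied to $H$, therefore provides $G$ and $y$. Put $v=B|y|\,y_G-y$ and let $r\in R$.

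- If $ry_G=0$, then $ry$ is one of the nonnegative terms of the sum $r_Gy=0$. So $rv=0$.
- If $ry_G\ge1$, then $rv\ge B|y|-ry\ge0$.

Finally, take $p\in Z(t,y_G)$. Since $wt\in L$, Lemma 3.1 gives $C_py\ge1$. Hence $C_pv=-C_py<0$, and $v\notin K$. □

Let $\Lambda\le mn$ be the number of pairs $(p,t)$ of $N$ with $\lambda(p,t)=1$.

**Lemma 3.5.** There are never more than $2\Lambda$ groups, and each has at most $n+1$ members.

**Proof:** Fix a transition $t$ and a side. A new group with point $y$ is opened only if $Z(t,y+y_G)=\emptyset$ for every existing group $G$ of this transition and side. By (2), $Z(t,y)$ is then disjoint from all the sets $Z(t,y_G)$. These sets can only shrink as groups grow, and they remain nonempty. Hence there are at most as many such groups as places $p$ with $\lambda(p,t)=1$.

Now suppose that a refusal $(w,t)$ with point $y$ is added to $G$. The current vector $r_G$ is nonnegative on $K$ and vanishes at $y_G$, so it vanishes at all earlier points of $G$. But $wt\in\mathcal L(H)$ implies $r_Gy\ge1$. Each addition thus increases the dimension of the span of the points of $G$, which can happen at most $n$ times. □

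### 3.5. Complexity

It remains to put the pieces together and to dispense with the primer.

**Theorem 3.1. (Learning conic nets)** Let $N$ be a conic net with $n$ transitions, $m$ places and arc weights at most $B$. Using membership and equivalence queries, the Learner finds a conic net $H$ with $\mathcal L(H)=\mathcal L(N)$ in time polynomial in $n$, $m$, $B$ and the length $\ell$ of the longest counterexample.

Given a primer, at most $m+2(n+1)\Lambda+1$ equivalence queries are needed. For pure nets this is $m+1$.

**Proof:** Assume first that a primer is given. By Lemma 3.4, steps 3 and 4 are executed at most $m$ times in total. By Lemma 3.5, step 5 is executed at most $2(n+1)\Lambda$ times. Every hypothesis has at most $n+m+2\Lambda$ places and weights at most $(m+1)B+1$. Since $|y_G|\le(n+1)\ell$, all arguments of Separate have polynomial norm. By Proposition 3.1, the time is polynomial in $n,m,B,\ell,|\sigma|$.

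Without a primer, the Learner keeps a word $z\in L$, initially empty. Let $U$ be the set of transitions occurring in $z$. The restriction of $N$ to $U$ is conic and has language $L\cap U^*$. If $U\neq\emptyset$, then $z$ yields a primer for it, and the Learner runs Algorithm 1 on this restriction. In each hypothesis it disables the transitions outside $U$ by one additional place that is never marked. For $U=\emptyset$ this is the only place.

Let $wt$ be the prefix found in step 2. Since $w\in\mathcal L(H)$, we have $w\in U^*$. If $t\in U$, then $wt$ is a counterexample for the restriction. Otherwise $wt\in L$, and the Learner replaces $z$ by $zwt$ and restarts. There are at most $n$ restarts, and $|z|\le n\ell$ throughout. □

**Corollary 3.1. (Learning from overlapping cases)** Let $N$ be an ordinary or pure net with any initial marking, whose weights and initial token counts are at most $B$. A net with the same language can be learned in time polynomial in $n,m,B,\ell$ from multi-case queries and equivalence queries for $N$ itself.

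**Proof:** Run the algorithm of Theorem 3.1 on $N^+$, starting with $z=\mathbf s$. Every hypothesis $H$ enables $\mathbf s$ initially, because $e_{\mathbf s}\in K$ and $\mathbf s$ is never refused. In place of $H$, submit the net obtained by firing $\mathbf s$ once and then deleting it. If the Teacher accepts, we are done. If the Teacher returns $w$, then $\mathbf sw$ is a counterexample for $H$ and $N^+$. □

The Teacher thus judges proposed models on single cases only. An event log in which every task occurs supplies a primer and avoids the restarts.

## 4. Learning without Equivalence Queries

The Teacher of [8] never has to inspect a model. We now recover this feature for a large class of workflows.

Call $N$ *case-safe* if, for every $c\geq 1$, no marking reachable from $c\cdot M_0$ has more than $c$ tokens on a place. This holds whenever each place belongs to a set of places that initially carries one token and whose token count no transition changes. Sound free-choice workflow nets have this property, by the S-coverability theorem [7]. So do the hard instances of [8], where the sets are $\{i,p_j,q_j,o\}$.

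In this section $N$ is pure and case-safe, and has no dead transitions. It is then safe and ordinary. The rows $C_p$, the cone $K$ and the primer $\sigma$ refer to $N^+$, which has $\nu=n+1$ transitions. We have $B=1$, and Separate returns actual rows.

For $y\in K\cap\mathbb N^\nu$, the words $\sigma^j[y]^k$ of Lemma 3.2 remain fireable when all occurrences of $\mathbf s$ are moved to the front. Applying case-safety and letting $k\to\infty$ gives
$$C_py\le y(\mathbf s)\qquad\text{for all }p\in P.\tag{3}$$

Let $D$ be a *depth bound*, that is, a number such that every reachable marking of $N$ is reached by a word of length at most $D$. A safe net with $n$ transitions has at most $2^n$ reachable markings [8, Theorem 3.1], so $D=2^n$ is always a depth bound.

### 4.1. A Polynomial Test Suite

Let $R$ be a set of rows of $N^+$, and let $H_R$ be the net obtained from $N$ by keeping only the corresponding places. The Learner can construct it: the row $r$ gives the arcs, and $r(\mathbf s)$ gives the initial token count. Clearly $\mathcal L(N)\subseteq\mathcal L(H_R)$.

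For $t\in T$, let $Q_t$ be the polytope of all $x\in\mathbb R^\nu_{\ge0}$ such that

- $x(\mathbf s)=1$ and $|x|\le D+1$;
- $rx\ge0$ for all $r\in R$;
- $rx=1$ for all $r\in R$ with $r(t)=-1$.

Put $E=8\nu^2A$. For every nonempty $Q_t$, and every point $v$ that Lemma 2.1 computes for it, we form the two *test vectors*
$$y_v=\lfloor Ev\rfloor+\nu a\qquad\text{and}\qquad y_v+Ee_t.$$
There are at most $2n\nu$ test vectors.

**Proposition 4.1.** Every $r\in R$ is nonnegative on all test vectors. If all test vectors lie in $K$, then $\mathcal L(H_R)=\mathcal L(N)$.

**Proof:** Rounding changes the value of a row $c$ of $N^+$ by at most $\nu$, and $1\le ca\le A$. Hence
$$E\,cv\le c\,y_v\le E\,cv+2\nu A.\tag{4}$$
For $r\in R$ and $v\in Q_t$, both $rv$ and $rv+r(t)$ are nonnegative. With (4) this proves the first claim.

Suppose that all test vectors lie in $K$. Let $c$ be the row of any input place of $t$ in $N$, so that $c(t)=-1$, and let $v$ be one of the points computed for $Q_t$. From (3) and (4) we obtain
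$$0\le c(y_v+Ee_t)\le E(cv-1)+2\nu A$$
and
$$E\,cv\le c\,y_v\le y_v(\mathbf s)\le E+\nu A.$$
Therefore $|cv-1|\le1/(4\nu)$.

Every $x\in Q_t$ is a combination of at most $\nu$ such points with coefficients in $[-2,2]$. The coefficients sum to $1$, since the $\mathbf s$-coordinate equals $1$ throughout $Q_t$. It follows that
$$|cx-1|\le\tfrac12\qquad\text{for all }x\in Q_t.\tag{5}$$

Now let $w\in\mathcal L(N)$ and $wt\in\mathcal L(H_R)$. Choose a word $w'$ of length at most $D$ that leads to the same marking $M$ of $N$ as $w$, and let $x$ be the Parikh vector of $\mathbf sw'$. Each input place of $t$ that belongs to $H_R$ holds exactly one token in $M$, because $N$ is safe. Thus $x\in Q_t$. By (5), $M$ marks every input place of $t$ in $N$, and so $wt\in\mathcal L(N)$. Induction on the length of words gives $\mathcal L(H_R)\subseteq\mathcal L(N)$. □

### 4.2. Complexity

Recall that a *straight-line program* is a context-free grammar generating a single word.

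**Theorem 4.1. (Learning from membership queries)** Let $N$ be a pure, case-safe net without dead transitions. Knowing only $T$, the Learner finds a safe net with language $\mathcal L(N)$ using a number of multi-case queries polynomial in $n$ and $m$. The time is polynomial if queries are written as straight-line programs.

If the Learner is also given a depth bound $D$ and an event log of total length $\ell$ in which every task occurs, then the time is polynomial in $n,m,\ell,D$ with queries written out in full.

**Proof:** We first construct a primer. Start with $\sigma=\mathbf s$, and maintain that $\sigma$ marks every output place of a transition occurring in it.

Suppose that some transition is missing from $\sigma$. Take a firing sequence of $N^+$ that contains a missing transition, and let $t$ be the first one in it. All input places of $t$ are output places of transitions of $\sigma$, so $\sigma t$ is fireable. The Learner can thus find a missing transition $t$ with $\sigma t$ fireable by at most $n$ queries. It replaces $\sigma$ by $\sigma\sigma t$, which preserves the invariant because $N^+$ is ordinary. After $n$ steps $\sigma$ is a primer of length less than $2^{n+1}$, given by a straight-line program of size $O(n)$.

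Put $D=2^n$ and $R=\emptyset$. Check all test vectors with Lemma 3.2. If one of them lies outside $K$, apply Separate to it, add the result to $R$, and repeat with the new test vectors. By Proposition 4.1 each added row is new, so there are at most $m+1$ passes. At the end $\mathcal L(H_R)=\mathcal L(N)$. The reachable markings of $H_R$ are then restrictions of those of $N$, so $H_R$ is safe.

All numbers involved have polynomially many bits, and the first claim follows from Proposition 3.1.

For the second claim, let $z$ be the concatenation of the words $\mathbf sw$ for $w$ in the log. Take the primer derived from $z$, and use the given $D$. Then $A$ and the norms of the test vectors are polynomial in $n,\ell,D$. □

### 4.3. False Answers

A Teacher who is mistaken about a word will repeat the mistake when asked again. Overlapping cases allow the Learner to ask the same question in many different forms.

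**Proposition 4.2.** Suppose that the answer for each word is fixed in advance and is false with probability at most $\eta<1/2$, independently for different words. Given $\eta$ and $0<\delta<1$, the Learner of Theorem 4.1 can be made to succeed with probability at least $1-\delta$. Its $k$-th query is replaced by $O\big(\log(2k/\delta)/(1-2\eta)^2\big)$ queries.

**Proof:** For $w=t_1\cdots t_l$ and $j\ge1$, let $w^{(j)}=t_1^j\cdots t_l^j$. For an integer $b$ and $\lambda\in\{0,1\}$ we have $jb\ge\lambda$ iff $b\ge\lambda$. By Lemma 3.1 and induction on $l$, a conic net can therefore fire $w$ iff it can fire $w^{(j)}$.

Replace each query $w\ne\varepsilon$ by a majority vote over the distinct words $w^{(1)},w^{(2)},\dots$. The queries of the error-free execution form a fixed sequence. By Hoeffding's inequality, the stated number of words makes the $k$-th vote wrong with probability at most $\delta/(2k^2)$. These probabilities sum to less than $\delta$. □

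## 5. A Lower Bound for Learning from Single Cases

We construct a language $L^\star$ with two properties. No net with few places has this language. Yet on any fixed word, a small random workflow net almost certainly agrees with it. A Teacher who answers according to $L^\star$ can therefore refute every small hypothesis while remaining consistent with a small net.

### 5.1. A Family of Workflow Nets

Fix integers $1\le k<d$ and let $I=\{1,\dots,2d\}$. Call a vector $x\in\{0,\dots,2d\}^I$ *sparse* if it has exactly $k$ nonzero entries, and *dense* if it has exactly $d$.

Our workflow builds a sparse or a dense vector. It may then erase the vector and start again. Alternatively it may fire a transition *test*, erase the vector, and terminate.

Let $\mathcal J=(J_1,\dots,J_\mu)$ be a list of subsets of $I$. The ordinary net $N_{\mathcal J}$ is given by the table below, in which $j\in I$ and $b\in\{k,d\}$. We use the sets of places
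$$Y=\{Y_j:j\in I\},\qquad \Gamma=\{\gamma_1,\dots,\gamma_\mu\},\qquad \Gamma_j=\{\gamma_l:j\in J_l\},$$
and identify $f_{b,0}$ with *home* and $f_{b,2d}$ with $c_0$.

| Transition | Input places | Output places |
|---|---|---|
| *init* | $i$ | *home* |
| $\mathit{fill}_{b,j}$ | $f_{b,j-1}$ | $f_{b,j}$, $Y$, and *yes* if $j\le b$, *no* otherwise |
| $\mathit{skip}_j$ | $c_{j-1}$, *no* | $c_j$ |
| $\mathit{open}_j$ | $c_{j-1}$, *yes*, $Y_j$ | $c'_j$, $X_j$, $\Gamma_j$ |
| $\mathit{inc}_j$ | $c'_j$, $Y_j$ | $c'_j$, $X_j$, $\Gamma_j$ |
| $\mathit{close}_j$ | $c'_j$ | $c_j$ |
| *pass* | $c_{2d}$ | $g_0$, *clean*, *again* |
| *test* | $c_{2d}$, $\Gamma$ | $g_0$, *clean*, *done*, $\Gamma$ |
| $\mathit{dec}_j$ | *clean*, $X_j$, $\Gamma_j$ | *clean*, $Y_j$ |
| $\mathit{drain}_j$ | $g_{j-1}$, $Y$ | $g_j$ |
| *redo* | $g_{2d}$, *clean*, *again* | *home* |
| *finish* | $g_{2d}$, *clean*, *done* | $o$ |

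The net has $n=16d+5$ transitions and $\mu+O(d)$ places.

A chain of *fill* transitions puts $2d$ tokens on each $Y_j$, $b$ tokens on *yes*, and $2d-b$ tokens on *no*. Each of the next $2d$ stages consumes one token from *yes* or *no*. So when $c_{2d}$ is marked, the token counts of the places $X_j$ form a sparse or a dense vector $x$, and every such vector can be produced. The *drain* chain can be completed only by moving all tokens of each $X_j$ back to $Y_j$, and it leaves both places empty.

The *guard* $\gamma_l$ always holds as many tokens as the places $X_j$ with $j\in J_l$ together. Guards can thus disable no transition other than *test*. A firing sequence contains *test* at most once, and we call the vector present at that moment its *tested vector*.

Let $L_0$ be the language of the net without guards. Then $\mathcal L(N_{\mathcal J})$ consists of the words of $L_0$ that do not contain *test*, or whose tested vector has a support meeting every $J_l$. We define
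$$L^\star=\{w\in L_0: w\text{ does not contain }\mathit{test},\text{ or its tested vector is dense}\}.$$
Say that $\mathcal J$ is *right on* a sparse or dense vector $x$ if the support of $x$ meets every $J_l$ exactly when $x$ is dense. Fix one dense vector $x^\circ$.

**Lemma 5.1.** If $\mathcal J$ is right on $x^\circ$, then $N_{\mathcal J}$ is a sound workflow net.

**Proof:** Every node lies on a path from $i$ to $o$. A firing sequence containing *test* is completed by the remaining *dec* and *drain* transitions and *finish*. Any other firing sequence can be continued until only *home* is marked. From there one produces $x^\circ$, fires *test*, and completes as before.

After *finish* only $o$ is marked. No transition is dead, since both *fill* chains can be taken, each coordinate can be skipped, or opened and incremented, and *test* is enabled at $x^\circ$. □

**Lemma 5.2.** There is a distribution on lists $\mathcal J$ of length $\mu=d^3$ such that, for each sparse or dense $x$, the list fails to be right on $x$ with probability at most $\epsilon=d^{\,3-d/k}$.

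**Proof:** Leave each $j\in I$ out of each $J_l$ independently with probability $d^{-1/k}$. A support of size $d$ is missed by some $J_l$ with probability at most $d^3d^{-d/k}=\epsilon$. A support of size $k$ is met by all $J_l$ with probability
$$(1-1/d)^{d^3}\le e^{-d^2}\le d^{-d}\le\epsilon.\qquad\square$$

### 5.2. Small Nets Cannot Recognize $L^\star$

A net could try to recognize $L^\star$ by remembering which *fill* chain was taken last. We show that the possibility of starting again makes such memory useless. In effect, a place can only test a linear inequality on $x$, and a single inequality excludes few sparse vectors.

**Proposition 5.1.** Let $H$ be any net with the same $n$ transitions and fewer than $2^k$ places, with arbitrary weights and initial marking. Then $\mathcal L(H)$ and $L^\star$ differ on a word of length $O(n^4)$.

**Proof:** For each sparse or dense $x$, fix a word $u_x$ that leads from *home* directly to $c_{2d}$ and produces $x$. The *round* of $x$ is the word
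$$\rho_x=u_x\ \mathit{pass}\ \mathit{dec}_1^{x_1}\cdots\mathit{dec}_{2d}^{x_{2d}}\ \mathit{drain}_1\cdots\mathit{drain}_{2d}\ \mathit{redo}.$$
It has length $O(n^2)$ and leads from *home* back to *home*.

Choose rounds $\tau_1,\dots,\tau_h$, with $h\le n$, whose Parikh vectors form a basis of maximum volume for the span of the Parikh vectors of all rounds. By Cramer's rule, every $\vec\rho_x$ is a combination of this basis with coefficients in $[-1,1]$. Let
$$\pi=\mathit{init}\ \tau_1^{2n}\cdots\tau_h^{2n}.$$
All words used below have length $O(n^4)$. Assume that $\mathcal L(H)$ and $L^\star$ agree on them.

*Each place is governed by a linear function of $x$.* Let $p$ be a place of $H$, and write $\Delta(w)$ for the effect of a word $w$ on $p$. Define $\varphi^p\in\mathbb Z^I$ by $\varphi^p_j=-\Delta(\mathit{dec}_j)$. By the definition of rounds, there is a constant $\kappa$ such that
$$\Delta(u_x)=\Delta(\rho_x)+\varphi^px+\kappa\qquad\text{for all }x.$$
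Choose $l$ maximizing $\theta=|\Delta(\tau_l)|$. Then $|\Delta(\rho_x)|\le n\theta$ for all $x$.

Let $\pi_p$ be obtained from $\pi$ by changing the exponent of $\tau_l$ to $0$ if $\Delta(\tau_l)\ge0$, and to $4n$ otherwise. Then $\Delta(\pi_p)=\Delta(\pi)-2n\theta$. Consequently, for all sparse or dense $x$ and $y$,
$$\Delta(\pi_pu_y)-\Delta(\pi u_x)\le\varphi^py-\varphi^px.$$
If $y$ is dense, then $\pi_pu_y\,\mathit{test}$ belongs to $L^\star$ and hence to $\mathcal L(H)$. We conclude:

> $(\ast)$ If some dense $y$ satisfies $\varphi^py\le\varphi^px$, then $p$ holds enough tokens for *test* after $\pi u_x$.

*Some sparse vector satisfies all places.* Let $I_p\subseteq I$ consist of the indices of $d$ largest entries of $\varphi^p$. The fraction of $k$-subsets of $I$ that are disjoint from $I_p$ is
$$\binom dk\Big/\binom{2d}k\le2^{-k}.$$
As $H$ has fewer than $2^k$ places, some $k$-subset $S$ meets every $I_p$. Let $x$ be the sparse vector with value $d$ on $S$ and $0$ elsewhere.

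For a place $p$, choose $j\in S\cap I_p$ and a set $S'\subseteq I\setminus(I_p\cup S)$ of size $d-k$. Put
$$y=x-(d-k)e_j+\sum_{j'\in S'}e_{j'}.$$
Since $y_j=k\ge1$, the support of $y$ is $S\cup S'$, and $y$ is dense. Moreover $\varphi^p_{j'}\le\varphi^p_j$ for all $j'\in S'$, and so $\varphi^py\le\varphi^px$.

Now $\pi u_x$ belongs to $L^\star$ and hence to $\mathcal L(H)$. By $(\ast)$, $\pi u_x\,\mathit{test}$ also belongs to $\mathcal L(H)$. This word is not in $L^\star$, a contradiction. □

### 5.3. The Lower Bound

**Theorem 5.1. (Learning from single cases)** Let $1\le k<d$ and $n=16d+5$. Consider a deterministic Learner of unlimited computational power whose hypotheses, including its output, are nets with fewer than $2^k$ places. It needs at least $d^{\,d/k-3}-2$ queries in the worst case for each of the following tasks:

1. learning the sound ordinary workflow nets with $n$ transitions and $O(n^3)$ places from workflow membership queries and equivalence queries;
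2. learning the initially empty nets with $n+1$ transitions, $O(n^3)$ places and arc weights at most $2$ from membership and equivalence queries.

The Teacher forces this number of queries with counterexamples of length $O(n^4)$.

**Proof:** (1) Suppose that the Learner always succeeds within $Q$ queries, where $(Q+2)\epsilon<1$. Answer its queries according to $L^\star$, until it stops or $Q$ queries have been answered.

- Equivalence queries are refuted by Proposition 5.1.
- Membership queries outside $L^\star$ are rejected.
- Membership queries in $L^\star$ are completed to runs as in Lemma 5.1. The completion tests $x^\circ$ unless the query already contains *test*.

If the Learner now produces an output, choose a word on which its language differs from $L^\star$.

Collect $x^\circ$ and the tested vectors of the membership queries, the counterexamples and this last word, for those words that lie in $L_0$ and contain *test*. These are at most $Q+2$ vectors. By Lemma 5.2, some $\mathcal J$ is right on all of them. The net $N_{\mathcal J}$ is sound by Lemma 5.1, and every answer given is correct for it. But on this net the Learner either exceeds $Q$ queries or returns a wrong output.

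(2) Modify $N_{\mathcal J}^+$ by letting $\mathbf s$ also put one token on each guard, and by giving the arcs between the guards and *test* weight $2$. Once $\mathbf s$ has occurred twice, the guards disable nothing. Between the first and the second occurrence of $\mathbf s$, the net behaves like $N_{\mathcal J}$. The membership of a word therefore depends on $\mathcal J$ only through at most one tested vector, namely the one tested before the second $\mathbf s$.

The Teacher answers according to the language of the modified net without guards, restricted by the condition that this vector, if it exists, is dense. A hypothesis that does not enable $\mathbf s$ is refuted by the word $\mathbf s$. For any other hypothesis, fire $\mathbf s$, delete it, and apply Proposition 5.1 to obtain a counterexample $\mathbf sw$. The counting argument of part (1) applies unchanged. □

For hypotheses with polynomially many places we can take $k=O(\log n)$, and the bound is $2^{\Omega(n)}$. Taking $k=\lceil\sqrt{d\log_2 d}\rceil$ shows that every Learner needs $2^{\Omega(\sqrt{n\log n})}$ queries or a hypothesis with that many places. So no Learner with nets as hypotheses runs in polynomial time.

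The nets of part (1) have a single initial token and loop weights at most $1$. Those of part (2) are initially empty and have loop weights at most $2$. Hence neither condition in the definition of conic nets can be relaxed by one unit in Theorem 3.1. Moreover, Corollary 3.1 learns the nets of part (1) in polynomial time, with the same equivalence queries, as soon as cases may overlap.

## 6. Conclusion

We have shown that equivalence queries with net hypotheses do not make sound workflow nets efficiently learnable. When membership queries may involve overlapping cases, they do so for all ordinary and pure nets, with weights counted in unary. The algorithm never constructs a state space, and so it applies equally to unbounded nets. For pure case-safe nets without dead transitions, the equivalence queries can be replaced by a polynomial test suite, and random persistent errors can be corrected.

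Several questions remain. We have not optimized the polynomials, and the queries are better suited to a simulator or a test harness than to a human expert. It would be useful to know how few overlapping cases are enough. We also do not know whether Theorem 4.1 extends to nets with self-loops. Finally, silent transitions and repeated labels lie outside both our algorithms and the hypothesis class of our lower bound.
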